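# Integral QoS-aware Flows and the Effect of Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *integral QoS max-flow* problem: in a directed network with $m$ edges and non-negative integer lengths, send as many indivisible units as possible from one origin to one destination along paths of length at most $L$. With unit capacities, the problem is known to be hard to approximate within a polynomial factor. Suppose instead that all capacities are at least a fixed integer $c\ge 2$, and let $\Lambda=\log(mL)$. We give a randomized algorithm that loses only a factor $O(\Lambda^{1/\lfloor c/2\rfloor})$ against the fractional optimum and violates neither a capacity nor the length bound. We also prove an integrality gap of $\Omega((\Lambda/\log\Lambda)^{1/(c-1)})$ and, for lengths given in binary, NP-hardness of approximation within the same factor. The worst-case gap is therefore $\Lambda^{\Theta(1/c)}$, and for $c=2$ it is determined up to a factor $O(\log\Lambda)$. The rounding extends to QoS-aware multicommodity flows with elastic demands and values. The additional loss there is a logarithm times the number of distinct pairs of origin and QoS function.

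## 1 Introduction

Suppose that an operator wants to run trains from a station $s$ to a station $t$ of a capacitated directed network. Each edge has a length, such as its travel time, and a path offers acceptable *quality of service* (QoS) if its length is at most $L$. Maximizing the flow on acceptable paths is the *QoS max-flow* problem, also known as maximum length-bounded flow. It is the basic case of the *QoS-aware Multicommodity Flow* (MCF) problem of Tsaggouris and Zaroliagis [17], where demands and profits decline as paths get longer. They gave an FPTAS for both problems, as a tool for deciding how much capacity a transportation network needs.

That FPTAS returns a fractional flow, whereas trains and passengers cannot be divided. For ordinary $s$-$t$ flows the distinction is immaterial, but under a length bound it is not. A planner who relies on the fractional solution thus faces two questions:

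- How much of the fractional optimum can be realized integrally?
- How fast does the loss shrink as the capacities grow?

For unit capacities the first question has a long history [11,12] and a discouraging answer. In directed graphs the integral problem is NP-hard to approximate within $m^{1/2-\varepsilon}$ [9], and its integrality gap is polynomial [2,13]. Recent distributed algorithms accordingly lose a factor about $L$ [10]. When all capacities are at least $c$, randomized rounding [15,3] loses $O(m^{1/c})$, or $O(L^{1/c})$ if lengths are positive. We know of no published subpolynomial bound for any fixed $c$.

Routing between many terminal pairs without length bounds is a related problem. In undirected graphs, congestion two permits a polylogarithmic approximation [5]. In directed graphs, the problem remains $n^{\Omega(1/c)}$-hard with congestion $c$, under a standard complexity assumption [4].

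In this paper we show that, for directed QoS max-flow with one origin and one destination, a second unit of capacity reduces the loss exponentially. Let $\Lambda=\log(mL)$. For every fixed $c\ge2$, the worst-case integrality gap of instances with integer lengths and capacities at least $c$ lies between

$$\Omega\big((\Lambda/\log\Lambda)^{1/(c-1)}\big)\qquad\text{and}\qquad O\big(\Lambda^{1/\lfloor c/2\rfloor}\big).$$

The upper bound is achieved in expected polynomial time (Theorem 1). The lower bound on the gap holds even for unit lengths, and for binary lengths it is also an NP-hardness factor (Theorem 2). Thus the gap for $c=2$ is logarithmic up to a $\log\log$ factor, and no constant capacity makes the gap constant.

The difficulty is that a minimum cost flow controls only the *average* length of its paths. It may have a few very short paths while all others are slightly too long. We cut the short paths into pieces and give one piece to each unit. Capacity two suffices for this when all paths need pieces of about the same size. There are $O(\Lambda)$ such scales, and we combine them by a recursion in which each level spends two more units of capacity.

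Section 2 formulates the problem and Section 3 reviews the flow tools we use. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 treats elastic demands and values, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Definition and LP Relaxation

An instance consists of a digraph $G=(V,E)$ with $m\ge2$ edges, nodes $s\ne t$, integer capacities $u(e)\ge c$, integer lengths $wt(e)\ge0$, and an integer $L\ge2$. With $p$ ranging over the $s$-$t$ paths with $wt(p)\le L$, the relaxation is

$$\max\Big\{\sum_p X(p)\ :\ \sum_{p\ni e}X(p)\le u(e)\ \ \forall e\in E,\quad X\ge0\Big\}.$$

Its optimum is denoted by $\mathrm{OPT}^*$. The integral problem requires every $X(p)$ to be an integer, and the *integrality gap* is the ratio of the two optima. Logarithms are binary. The constants hidden in our theorems depend on $c$.

### 2.2 Signed Networks

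It is convenient to absorb the length bound into the lengths. A *signed network* is a directed multigraph with rational lengths $\ell$ and no negative cycle, in which no edge enters $s$ or leaves $t$. An $s$-$t$ path $P$ is *valid* if $\ell(P)\le0$.

The *loss* of an edge is $\ell^+(e)=\max\{\ell(e),0\}$ and its *gain* is $\ell^-(e)=\max\{-\ell(e),0\}$. Both extend additively to edge sets and walks. The loss of a valid path is at most its gain. Deleting cycles from a walk increases neither its length nor its loss, so we may construct walks in place of paths.

An *$M$-packing* $\mathcal P$ is a multiset of $s$-$t$ paths that uses each edge at most $M$ times. Its *value* is $F=|\mathcal P|/M$. It has *width* $K$ if, for some $\sigma>0$ called its *slack*,

$$\ell(P)\le-\sigma\quad\text{for all }P\in\mathcal P,\qquad\text{and}\qquad \ell^-(E)\le 2^K\sigma F. \tag{1}$$

## 3 Review of Flow Tools

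Our starting point is the following consequence of [17, Theorem 2 and Section 5].

**Lemma 1.** *For QoS-aware MCF with $k$ commodities, and in particular for QoS max-flow, one can compute in polynomial time a fractional solution of at least half the optimal profit that uses $O((m+k)\log(m+k))$ paths.*

The next two lemmas follow from the standard theory of minimum cost flows [1]. A *spine* is a 1-packing $\mathcal Q$ such that $\ell\le0$ on the edges of $\mathcal Q$ and $\ell\ge0$ on all other edges. Its paths are valid, and they contain every edge of positive gain.

**Lemma 2.** *In polynomial time, the lengths of a signed network can be changed so that it has a spine. All $s$-$t$ paths and all cycles keep their lengths, and $\ell^-(E)$ does not increase.*

*Proof.* Identify $s$ with $t$ and compute an integral minimum cost circulation under unit capacities. Cycles that avoid $s$ have non-negative length and can be removed, which leaves a 1-packing $\mathcal Q$. Replace $\ell$ by the reduced lengths under optimal node potentials. By complementary slackness, $\mathcal Q$ is a spine. The new total gain is $-\ell(\mathcal Q)$, which is at most the old total gain. □

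**Lemma 3.** *Suppose that a fractional flow of load at most one per edge sends one unit from each of the node sets $U_1,\dots,U_N$ to $t$, along paths of loss at most $\lambda$. Then we can find in its support $N$ edge-disjoint paths, one from each $U_i$ to $t$, of total loss at most $N\lambda$. The same holds for paths from $s$ to the sets $U_i$.*

*Proof.* Attach a new source of supply one to each $U_i$, and take an integral minimum cost flow for the costs $\ell^+$. □

We mostly apply Lemma 3 when each unit is given by $M$ segments of paths of an $M$-packing, with no path used twice. Each segment then carries flow $1/M$.

## 4 The Rounding Algorithm for QoS Max-Flow

The algorithm has three ingredients, which Section 4.4 assembles. All constructions in this section run in expected polynomial time.

### 4.1 Paths of a Single Scale

A natural way to build a valid path is to travel to the spine, collect gain along it, and then travel to $t$. The three legs would cost three units of capacity. To manage with two, we construct two approximate copies of the spine. One also contains the paths from $s$, and the other also contains the paths to $t$.

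**Lemma 4.** *Consider a signed network with a spine $\mathcal Q$. Let $\mathcal P$ be an $M$-packing of valid paths, of value $F$, whose gains lie in $[h,2h]$ for some $h>0$. Then we can find a 2-packing of at least $\alpha F$ valid paths, where $\alpha>0$ is an absolute constant.*

*Proof.* Scale so that $h=1$. Define the *weight* of an edge by

$$w(e)=\ell^-(e)\cdot|\{P\in\mathcal P:e\in P\}|/M.$$

Then $w(e)\le\min\{\ell^-(e),2\}$ and $W:=w(E)\ge F$. Let $H$ be a sufficiently large absolute constant and let $N=\lceil W/H\rceil$. The constants hidden in this proof do not depend on $H$. If $W<H$, one path suffices, and if $|\mathcal Q|\ge N$, we return $\mathcal Q$. So assume $|\mathcal Q|<N\le 2W/H$.

For each $P\in\mathcal P$ and $e\in P$, send $\ell^-(e)/(2M)$ units along $P$ from $s$ to the tail of $e$. The resulting *entry flow* has load at most one, uses paths of loss at most 2, and delivers $w(e)/2$ for each edge $e$. Symmetrically, an *exit flow* sends $w(e)/2$ from the head of each $e$ to $t$.

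*Step 1: two copies of the spine.* Give each edge capacity one and cost $\ell^+-w$. This cost is at least $\ell$, so no cycle of the network has negative cost. Add an arc from $t$ to $s$ of capacity $|\mathcal Q|$ and cost zero. Add also an uncapacitated *dummy* arc of cost $H$ from $s$ to every other node.

Sample edges $e_1,\dots,e_N$ independently with probabilities $w(e)/W$. Let $\Phi_j$ be the minimum cost of a flow that sends one unit from $s$ to the tail of each of $e_1,\dots,e_j$. Always $\Phi_j\ge-W$, and the spine shows that $\Phi_0=-W$.

Fix $j<N$ and an optimal integral flow for $\Phi_j$. Let $\psi(e)\le H$ be the distance from $s$ to the tail of $e$ in its residual network. Augmenting along a shortest path gives $\Phi_{j+1}=\Phi_j+\psi(e_{j+1})$. The entry flow costs at most $W$, and it differs from the optimal flow by a flow in the residual network. The cost of a residual arc is at least the increase in distance along it. Hence

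$$W-\Phi_j\ \ge\ \sum_e\frac{w(e)}2\,\psi(e)-\sum_{i\le j}\psi(e_i).$$

Since $jH\le W$, the conditional expectation of $\psi(e_{j+1})$ is at most 6. Therefore $\mathbb E[\Phi_N+W]\le6N$.

Take an optimal integral flow for $\Phi_N$, delete the arc from $t$ to $s$, and decompose the rest. Discard the cycles and the dummy arcs. This leaves a family $\mathcal A$ of at most $2N$ edge-disjoint paths, in which each sample has its own path ending at its tail. A path is *broken* if it began with a dummy arc, and all other paths start at $s$. A sample is *good* if its path is not broken. By Markov's inequality, with probability at least $0.9$,

$$\ell^+(\mathcal A)+w(E\setminus\mathcal A)+H\cdot\#\{\text{broken paths}\}\ \le\ \Phi_N+W\ \le\ 60N. \tag{2}$$

Apply the same construction to the reversed network, with independent samples $f_1,\dots,f_N$. This gives a family $\mathcal B$ in which each good $f_i$ has its own path from its head to $t$. The analogue of (2) holds with probability at least $0.9$.

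*Step 2: rich paths.* Call an unbroken path $P\in\mathcal A$ *rich* if $w(P)\ge\ell^+(P)+8$. Its shortest final segment of weight at least 2 has weight below 4. So $P$ reaches every node of that segment with length at most $-4$, and the exit flow sends at least one unit from the segment to $t$.

By Lemma 3, these segments can be connected to $t$ by edge-disjoint paths, at least half of which have loss at most 4. Thus half of the rich paths yield a 2-packing of valid paths. The situation for $\mathcal B$ is symmetric. We are therefore done unless each family has fewer than $N/H$ rich paths.

*Step 3: changing between the copies.* Cut each path of $\mathcal A$ and $\mathcal B$ greedily into *blocks* of weight in $[5H,6H]$, leaving a remainder of weight below $5H$. The *entry block* of an edge is the $\mathcal B$-block two places before its own $\mathcal B$-block. Its *exit block* is the $\mathcal A$-block following its own $\mathcal A$-block.

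Under (2) and its analogue, the edges lacking an entry block or an exit block have weight $O(N)$. Indeed, the edges outside a family have weight $O(N)$, and so do its paths that are neither rich nor broken. There are $O(N/H)$ other paths, each contributing $O(H)$.

The samples $e_i$ are independent of $\mathcal B$, so a given $\mathcal B$-block contains none of them with probability at most $e^{-5}<0.01$. With probability at least $0.9$, the edges whose entry block contains no $e_i$ thus have weight at most $W/10$. The same holds for exit blocks and the $f_i$. Samples that are not good affect $O(N/H)$ blocks, and hence weight $O(N)$.

Call an edge *useful* if its entry block contains a good $e_i$ and its exit block contains a good $f_j$. With probability at least $0.6$, either Step 2 has succeeded or the useful edges have weight at least $0.8W-O(W/H)\ge W/2$. We repeat the sampling until this happens. A useful edge $e$ defines the following walk:

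1. take the $\mathcal A$-path of $e_i$ from $s$;
2. follow $\mathcal B$ from $e_i$ through $e$;
3. continue along $\mathcal A$ through $f_j$;
4. take the $\mathcal B$-path of $f_j$ to $t$.

Leg 2 contains a whole block, so the walk has gain at least $5H$.

Greedily choose walks whose legs 2 and 3 meet no common block. One choice excludes the useful edges of at most eight blocks, so we obtain at least $W/(96H)$ walks. Their first legs are distinct paths of $\mathcal A$, and their last legs are distinct paths of $\mathcal B$.

Two conflicts remain possible for each walk. Its leg 3 may lie on the first leg of one other walk, and its leg 2 may lie on the last leg of one other walk. The conflict graph has average degree at most 4, so we can keep a conflict-free fifth of the walks.

Now each edge is used by at most one walk through $\mathcal A$ and by at most one through $\mathcal B$. The total loss is at most $2\ell^+(\mathcal A)+2\ell^+(\mathcal B)=O(W/H)$. Hence only $O(W/H^2)$ of the at least $W/(480H)$ remaining walks are invalid. □

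### 4.2 Creating Slack

The next lemma converts gain into slack, at a constant cost in value.

**Lemma 5.** *Consider a signed network with a spine $\mathcal Q$. Let $\mathcal P$ be an $M$-packing of valid paths, each of gain at least $\tau>0$ and loss at most $\lambda$. Then we can find a $5M$-packing of at least $|\mathcal P|-4M|\mathcal Q|$ paths, each of length at most $-\tau$ and loss at most $2\lambda$.*

*Proof.* View each edge as an interval along which its length accrues uniformly. For a point $p$ of $P\in\mathcal P$, let $z_P(p)$ be the length of $P$ up to $p$.

The path collects gain at least $\tau$ while $|z_P|\le\tau$. This is clear if $|z_P|\le\tau$ throughout. Otherwise, as $z_P$ starts at zero and ends at a non-positive value, it descends from $\tau$ to $0$ or from $0$ to $-\tau$. So we can choose a set $I_P$ of such points, consisting of intervals on negative edges of $P$, with gain exactly $\tau$. It lies on the spine.

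Cut each spine path into *cells* of gain $\tau$, the last one possibly smaller. Assign $P$ fractionally to the cells, in proportion to the gain of $I_P$ in them. Each cell receives at most $M$. By integrality of bipartite matching, there are points $p_P\in I_P$ with at most $M$ of them in any cell. Only the polynomially many cells that meet some $I_P$ are needed.

On each spine path, list the chosen points in order as $p_1,p_2,\dots$, with corresponding paths $P_1,P_2,\dots$. Whenever $p_{i+4M}$ exists, form the walk that follows $P_i$ to $p_i$, the spine to $p_{i+4M}$, and $P_{i+4M}$ to $t$. Its middle part covers three whole cells and has no loss. Its length is thus at most $\tau-3\tau+\tau$, and its loss is at most $2\lambda$.

At most $4M$ paths are lost on each spine path. A generic point of an edge lies on at most $4M$ middle parts and at most $M$ outer parts. □

### 4.3 Making Room for a Lower Scale

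Suppose that we have routed some units with large slack and want to add units from a packing $\mathcal P$ of much smaller loss. The old paths may meet every path of $\mathcal P$. They can, however, afford to use $\mathcal P$ for their beginning and their end. This lets us shrink them until they obstruct few paths.

A *route* is an $s$-$t$ walk divided into three possibly empty parts: an *access leg* $a$, a path $q$ called the *core*, and an *egress leg* $b$. Its *score* is $\ell^+(a)+\ell(q)+\ell^+(b)$, which is at least its length. An *$r$-system* is a collection of routes in which each edge is used at most once by access legs, at most $r$ times by cores, and at most once by egress legs. If no score is positive, it yields an $(r+2)$-packing of valid paths.

Step 1 below adapts a rerouting argument known from Pym's linkage theorem [14,7] and from [6].

**Lemma 6.** *Let $J\ge2$ be an integer and $\theta>0$. Let $\mathcal S$ be an $r$-system of at most $N$ routes with scores at most $-(J+1)\theta$. Let $\mathcal P$ be an $M$-packing whose paths have loss at most $\lambda=\theta/(4J)$. Then we can find an $r$-system $\mathcal S'$ with scores at most $-\theta/2$ such that one of the following holds:*

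*(i) $|\mathcal S'|\ge N$;*

*(ii) $|\mathcal S'|\ge|\mathcal S|-9N/J$, and all but at most $33MN$ paths of $\mathcal P$ are edge-disjoint from the cores of $\mathcal S'$.*

*Proof.* *Step 1: the old legs.* We grow an edge set $Z$, initially empty, that consists of initial segments of the egress legs. A path of $\mathcal P$ that meets $Z$ is *owned* by the leg containing the path's last edge in $Z$. While some leg is not contained in $Z$ and owns fewer than $M$ paths, add its next edge to $Z$.

Such a step gives that leg at most $M$ new paths and gives the other legs none. Thus no leg ever owns $2M$ paths. At the end, each leg either lies in $Z$ or owns at least $M$ paths. Each owned path offers a way to leave the leg and reach $t$ outside $Z$.

Construct $Z'$ symmetrically from final segments of the access legs. Call a path *available* if it avoids $Z\cup Z'$. At most $4MN$ paths are unavailable.

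*Step 2: scanning the cores.* For an edge $e$ on the core of a route, let $z(e)$ be the loss of the access leg plus the length of the core before $e$. To *take* the paths at $e$ means to make all available paths through $e$ unavailable and to record $e$ as their *contact*.

We scan the cores one at a time in the forward direction, in phases $j=1,\dots,J$. Phase $j$ starts where the previous phase ended and takes the paths at every edge with $z(e)\le-j\theta$. It ends when it has taken at least $2M$ paths or exhausts the core, so it takes fewer than $3M$ paths. There are three outcomes.

- (a) Fewer than $2M$ paths were taken. The scan stops, and the route will leave by its old egress leg.
- (b) Otherwise, suppose that $M$ of the paths have contacts with $z\le-(j+1)\theta$. The scan stops, and the route will leave at one of these contacts.
- (c) Otherwise, $M$ of the paths have contacts with $-(j+1)\theta<z\le-j\theta$. They form *station $j$* of the route. The scan continues if $j<J$, and the route is marked as discarded if $j=J$.

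If the scan stops in phase $j$, then every scanned edge that still lies on an available path has $z>-j\theta$.

*Step 3: many stations.* Suppose that there are at least $8N$ stations. On each route, pair station $j$ with station $j+2$ for $j=1,4,7,\dots$. This gives at least $(8N-2N)/3=2N$ pairs, which occupy disjoint portions of their cores. Between any contact of the first station and any contact of the second, the core has length at most $-\theta$.

By Lemma 3, connect $s$ to the first stations and the second stations to $t$, joining the cores at the tails of contacts. The two new legs of a route have total loss at most $2\lambda$ on average. At most a fraction $1/J\le1/2$ of the routes exceed $\theta/2$, and the others give (i).

*Step 4: few stations.* Otherwise, at most $8N/J$ routes are discarded. There were at most $9N$ phases, which took at most $27MN$ paths.

A route of type (a) whose egress leg lies in $Z$ keeps that leg. Every other remaining route has $M$ segments leading to $t$: from the paths its leg owns in case (a), and from the tails of its contacts in case (b). All these segments avoid $Z$ and come from distinct paths. Lemma 3 turns them into edge-disjoint connections outside $Z$. We cut each route where its connection starts and append the connection. The retained parts of old egress legs lie in $Z$, so the new egress legs use each edge at most once.

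Next, scan each retained core backwards from its end, taking the paths at every edge, until at least $M$ have been taken. If this succeeds, the route will enter at one of these contacts. If the core is exhausted first, it will enter by its old access leg. Construct the new access legs as above, with $Z'$ in place of $Z$.

These scans take at most $2MN$ paths, and afterwards no available path shares an edge with a new core. In total, at most $33MN$ paths are unavailable.

Consider a route whose forward scan stopped in phase $j$. Let $z_{\rm out}$ be the value of $z$ at its exit contact, or its old score in case (a). Let $z_{\rm in}$ be the value of $z$ at its entry contact, or $0$ if it enters by its old access leg. Then $z_{\rm out}\le-(j+1)\theta$ and $z_{\rm in}>-j\theta$. The new score is at most $z_{\rm out}-z_{\rm in}\le-\theta$ plus the loss of the route's connections. All connections together have loss at most $2N\lambda$, so at most $N/J$ routes have score above $-\theta/2$. Deleting them gives (ii). □

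### 4.4 The Recursion

We group the paths into bands by their gain and treat the bands from the highest down. Each band receives slack by Lemma 5, obtains room by Lemma 6, and is then rounded recursively.

**Lemma 7.** *For every integer $d\ge1$ there is a constant $C_d$ with the following property. Let $g\ge50$ be an even integer with $5^dM\le2^{g/2}$. Given an $M$-packing $\mathcal P$ of value $F$ and width $g^d$, we can find a $2d$-packing of at least $F/(C_dg)$ valid paths.*

*Proof.* Set $C_1=\max\{34,4/\alpha\}$ and $C_d=320C_{d-1}$. Apply Lemma 2, which preserves (1), to obtain a spine $\mathcal Q$. Every path of $\mathcal P$ has gain at least $\sigma$, and

$$\sum_{P\in\mathcal P}\ell^-(P)\le M\ell^-(E)\le2^{g^d}\sigma|\mathcal P|.$$

Hence at least half of the paths have gain in $[\sigma,2^{g^d+1}\sigma]$.

If $d=1$, some interval $[h,2h]$ contains the gains of a subfamily of value at least $F/(2g+2)$, and Lemma 4 applies.

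Let $d\ge2$ and $N=\lceil F/(C_dg)\rceil$. If $N\le1$ or $|\mathcal Q|\ge N$, we are done. So assume $|\mathcal Q|<N\le2F/(C_dg)$. Put

$$R=2^{g^{d-1}/2},\qquad J=18g,\qquad \sigma_b=R^b\sigma .$$

The assumptions on $g$ give $R\ge20M$ and $R\ge16J(J+1)$.

For $0\le b\le2g$, let the *band* $\mathcal P_b$ consist of the paths with gain in $[\sigma_b,\sigma_{b+1})$. Keep either the even or the odd bands, whichever contain more paths, and drop those with fewer than $|\mathcal P|/(16g)$ paths. At most $2g$ bands remain. Together they contain at least $|\mathcal P|/8$ paths, and each satisfies

$$|\mathcal P_b|\ \ge\ C_dMN/32\ \ge\ 338MN .$$

We maintain a $(2d-2)$-system $\mathcal S$, initially empty, and stop as soon as $|\mathcal S|\ge N$. The invariant is that all scores are at most $-\sigma_b/2$ after band $b$. For each remaining band, in decreasing order, we perform three steps.

1. Let $\ell_b$ equal $\ell$ on the edges of $\mathcal P_b$ and $\ell^+$ elsewhere. Then $\ell_b\ge\ell$, losses are unchanged, and $\mathcal Q$ is still a spine. Lemma 5 gives a $5M$-packing $\mathcal P'_b$ of at least $|\mathcal P_b|-4MN$ paths. They have $\ell_b$-length at most $-\sigma_b$ and loss at most $2R\sigma_b$.

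2. Apply Lemma 6 to $\mathcal S$ and $\mathcal P'_b$, with the lengths $\ell$ and $\theta=8JR\sigma_b$. This is permitted, since the current scores are at most $-R^2\sigma_b/2\le-(J+1)\theta$. Replace $\mathcal S$ by the resulting system. Unless we stop, at least $|\mathcal P_b|-169MN\ge|\mathcal P_b|/2$ paths of $\mathcal P'_b$ avoid all cores.

3. Form a signed network from the edges of these paths, with the lengths $\ell_b$ increased by $\sigma_b/2$ on the edges leaving $s$. In it, the paths form a $5M$-packing of slack $\sigma_b/2$ and value at least $|\mathcal P_b|/(10M)$. The total gain is at most $|\mathcal P_b|R\sigma_b$, so the packing has width $\log(20MR)\le g^{d-1}$. By induction, we obtain a $(2d-2)$-packing of at least $|\mathcal P_b|/(10MC_{d-1}g)$ paths, each of $\ell$-length at most $-\sigma_b/2$. Add them to $\mathcal S$ as cores with empty legs.

The new cores avoid the old ones, so $\mathcal S$ remains a $(2d-2)$-system. The invariant holds because $\theta\ge\sigma_b$.

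Over all bands, step 2 loses at most $2g\cdot9N/J=N$ routes, while step 3 adds at least $F/(80C_{d-1}g)\ge2N$. So $\mathcal S$ reaches $N$ routes, and it then yields the required $2d$-packing. □

It remains to pass from the original instance to a signed network.

**Theorem 1.** *Fix $c\ge2$. For QoS max-flow with non-negative integer lengths and integer capacities at least $c$, a feasible integral flow of value $\Omega\big(\mathrm{OPT}^*/\Lambda^{1/\lfloor c/2\rfloor}\big)$ can be computed in expected polynomial time.*

*Proof.* Let $d=\lfloor c/2\rfloor$. Compute a flow $X$ on $q=O(m\log m)$ paths by Lemma 1. If its value is at least $2q$, rounding down keeps half of it. If its value is at most $4d$, one path of $X$ suffices (or none, if $X=0$).

Otherwise, truncate the capacities at $\max\{2q,c\}$ and delete the edges entering $s$ or leaving $t$. Replace each edge by $\lfloor u(e)/(2d)\rfloor\ge u(e)/(4d)$ parallel copies. The resulting graph has $m'=m^{O(1)}$ edges, and every $2d$-packing in it respects the original capacities.

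Spreading $X/(4d)$ evenly over the copies gives a flow of load at most one and value $F_0\ge1$. Let $M=12\lceil\log(2m')\rceil$, and sample $\lceil F_0M/12\rceil$ paths independently from this flow. The expected load of an edge is at most $M/6$. By the Chernoff bound, the load exceeds $M$ with probability at most $2^{-M}$. After an expected constant number of trials, we have an $M$-packing of value at least $F_0/12$.

Let $\ell$ equal $wt$, decreased by $L+\frac12$ on the edges leaving $s$. Since lengths are integers, a path is valid exactly when $wt(p)\le L$. The packing has slack $\frac12$, and $\ell^-(E)\le m'(L+1)$, so it has width $O(\Lambda)$. As $M=O(\Lambda)$, Lemma 7 applies with some $g=O(\Lambda^{1/d})$. □

## 5 Lower Bounds

We use the grid of Guruswami et al. [9], whose crossings are instances of the two-disjoint-paths problem. Shepherd and Vetta [16] use such grids for flows with priorities. One grid can force two paths onto a common edge. We combine grids of many scales so that $c-1$ further paths are forced to join them.

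Let $\Gamma$ be a digraph with terminals $x_1,y_1,x_2,y_2$. Call it *linked* if it has edge-disjoint $x_1$-$y_1$ and $x_2$-$y_2$ paths. Deciding this is NP-complete [8]. Let $g\ge\max\{2,|E(\Gamma)|\}$ and $K=(2cg)^{c-1}$.

*Grids.* A grid has $g$ rows, directed from left to right, and $g$ consecutive rounds. A round places a copy of $\Gamma$ on rows $(1,2)$, then on rows $(2,3)$, and so on up to $(g-1,g)$. A copy on rows $(i,i+1)$ is entered at $x_1$ from row $i$ and at $x_2$ from row $i+1$. It is left from $y_1$ to row $i+1$ and from $y_2$ to row $i$. In each round, the edge of row 1 entering the first copy is a *bonus* edge.

Take $K$ grids, arranged in the order $K,K-1,\dots,1$. Join $s$ to the left end of every row. From the right end of each row of grid $b$, a *track* of *class* $b$ runs through the grids $b-1,\dots,1$ to $t$, as described next. Number the tracks in non-decreasing order of class.

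*Stretches.* A stretch of depth 0 is a single edge. A stretch of depth $j\ge1$ over a set of tracks is a path that begins with one edge. Then, for each track $i$ of the set in decreasing order, it has a *substretch of track $i$* followed by one more edge. This substretch is a stretch of depth $j-1$ over the tracks numbered above $i$. Replace every edge of grid $b$ by a stretch of depth $c-1$ over all tracks of class greater than $b$.

Order the nodes with $s$ first, then the grids $K,\dots,1$, and $t$ last. Within a grid, put the left ends first and the right ends last, and list the row edges and copies of $\Gamma$ topologically in between. The nodes of each copy, including those of its stretches, are consecutive. The inner nodes of each stretch are consecutive and in path order.

Each track visits all its substretches, at all depths, in this order. Private *express* edges join its starting node, these substretches, and $t$. All edges have capacity $c$. The number of edges is $m=g^{O(1)}$.

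*Lengths.* Let $\rho_b=(5mg)^b$. The edges from $s$ to grid $b$ have length $m\rho_b$, and express edges of class $b$ have length $\rho_b$. The first edge of a stretch that replaces a bonus edge of grid $b$ has length $-2m\rho_b$. All other lengths are zero. Every cycle stays within the nodes of one copy of $\Gamma$, so there is no negative cycle.

A path has *class* $b$ if its first edge enters grid $b$. It can reach only the bonuses of grids $b,\dots,1$, whose total gain is at most $4mg\rho_b<\rho_{b+1}$. Consequently:

(∗) A valid path of class $b$ uses no express edge of a higher class, and it uses a bonus edge of grid $b$.

**Lemma 8.** *If $\Gamma$ is not linked, then every $c$-packing of valid paths has at most $2K$ paths.*

*Proof.* Let $a_b$ be the number of paths of class $b$, with $a_b=0$ for $b>K$. We show that for every $b$ there is an $n$ with $1\le n\le K$ and $a_b+\dots+a_{b+n-1}\le n$. Covering $1,\dots,K$ by consecutive intervals of this kind proves the lemma.

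Suppose that this fails for some $b$. Then $a_b\ge2$, and $b<K$ because $a_K\le cg$. Put $n_j=(2cg)^j$ and $b_j=b+n_j-1$. We claim that for $j=0,\dots,c-1$, grid $b$ contains a stretch $Y_j$ of depth $c-1-j$ such that:

- its set of tracks includes all tracks of class greater than $b_j$;
- its first edge is used by $j+2$ paths with classes in $[b,b_j]$.

For $j=c-1$, this contradicts the capacity.

For $j=0$, take two paths of class $b$. By (∗), they traverse grid $b$ along whole stretches, and each is in row 1 at some time. If they shared no stretch, they would exchange their vertical order inside a copy of $\Gamma$, which would then be linked. Let $Y_0$ be a stretch that they share.

Given $Y_j$ with $j<c-1$, cut the node order just before the second node of $Y_j$. Apart from edges leaving $s$, the edges that cross the cut forwards are:

- at most $2g$ stretch edges, namely at most one per row and one per edge of a single copy of $\Gamma$;
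- at most $g(n_j-1)$ express edges of class at most $b_j$;
- for each track of class greater than $b_j$, the express edge entering its substretch directly within $Y_j$.

The last item uses the decreasing order: the earlier substretches of $Y_j$ involve only tracks with higher numbers.

The first two kinds have total capacity at most $2cgn_j=n_{j+1}$. More than $n_{j+1}$ paths have a class in $[b,b_{j+1}]$, and their first edges end before the cut. So one of them, $P$, uses an edge of the third kind. Let $i$ be its track and $Y_{j+1}$ the substretch it enters. The first node of $Y_{j+1}$ has only one outgoing edge, which $P$ must use.

By (∗), the class of track $i$ is at most that of $P$. Hence $P$ is different from the $j+2$ earlier paths, and the set of $Y_{j+1}$ contains all tracks of class greater than $b_{j+1}$. Again by (∗), the earlier paths cannot leave $Y_j$ before they have passed the substretches of all tracks of class greater than $b_j$. They therefore traverse $Y_{j+1}$ as well. □

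**Theorem 2.** *Fix $c\ge2$, and consider QoS max-flow in directed graphs with all capacities equal to $c$.*

*(i) There are instances with arbitrarily large $\Lambda$ and integrality gap $\Omega\big((\Lambda/\log\Lambda)^{1/(c-1)}\big)$, even with unit lengths.*

*(ii) For lengths given in binary, there is a constant $\beta>0$ such that approximating the integral optimum within $\beta(\Lambda/\log\Lambda)^{1/(c-1)}$ is NP-hard.*

*Proof.* Suppose that $\Gamma$ has an $x_1$-$y_1$ path and an $x_2$-$y_2$ path, and choose them edge-disjoint if it is linked. Starting in each row of each grid, follow these paths through the grid and then follow a track to $t$. This gives $gK$ paths. A round shifts the rows cyclically, so each path takes a bonus of its own grid $b$. Its length is thus at most $m\rho_b-2m\rho_b+m\rho_b=0$.

An edge of a stretch lies on at most $c-1$ tracks. It also lies on at most two paths of its own grid, and on at most one if $\Gamma$ is linked. So the $gK$ paths form a $(c+1)$-packing, and a $c$-packing if $\Gamma$ is linked.

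To obtain non-negative lengths, delete the nodes unreachable from $s$ and pass to reduced lengths with respect to the distances from $s$. Then add 2 on the edges leaving $s$. Validity becomes a length bound $L$ with $2\le L\le\rho_{K+1}+2$. Thus $\Lambda=O(g^{c-1}\log g)$, and so $g=\Omega((\Lambda/\log\Lambda)^{1/(c-1)})$.

For (ii), take $g=\max\{3,|E(\Gamma)|\}$. The construction is polynomial. The integral optimum is at least $gK$ if $\Gamma$ is linked, and at most $2K$ otherwise by Lemma 8.

For (i), let $\Gamma$ consist of one edge, entered from $x_1$ and $x_2$ and left towards $y_1$ and $y_2$, and let $g$ grow. The fractional optimum is at least $gKc/(c+1)$, so the gap is at least $g/3$. For unit lengths, replace each edge $e$ by a path of $(m+1)wt(e)+1$ edges, and replace $L$ by $(m+1)L+m$. This preserves the acceptable paths and increases the bound on $\Lambda$ by only a constant factor. □

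Before the subdivision we have $g=m^{\Omega(1)}$. For binary lengths the gap can thus be polynomial in $m$ for every fixed $c$, so the dependence of Theorem 1 on $L$ cannot be removed.

## 6 Extensions

In the QoS-aware MCF problem [17], commodity $i\in\{1,\dots,k\}$ has terminals $s_i,t_i$, a demand $d_i$ and a length function $wt_i$. One unit sent on a path $p$ earns $v_i(p)\ge0$ and consumes $h_i(p)\ge1$ units of demand. Both depend only on $wt_i(p)$, with $v_i$ non-increasing and $h_i$ non-decreasing. The goal is to maximize the profit subject to the capacities and to $\sum_ph_i(p)X_i(p)\le d_i$.

An integral solution cannot use a path with $h_i(p)>d_i$. We exclude such paths from the relaxation by giving them value zero, which preserves monotonicity.

**Theorem 3.** *Fix $c\ge2$. Suppose that the capacities are integers of size at least $c$, the lengths are integers in $[0,B]$ with $B\ge1$, and there are $\kappa$ distinct pairs $(s_i,wt_i)$. In expected polynomial time we can find a feasible integral QoS-aware flow whose profit is within a factor*

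$$O\Big(\kappa\,\log(m+k)\,\big(\log((m+k)B)\big)^{1/\lfloor c/2\rfloor}\Big)$$

*of the optimum of this relaxation.*

*Proof.* Take the solution of Lemma 1, with profit $\Pi$ and $q$ paths of positive value. We are done if rounding down keeps profit $\Pi/2$, or if one of the paths has value at least $\Pi$.

Otherwise, the fractional parts have profit at least $\Pi/2$. Paths of value below $\Pi/(4q)$ contribute at most $\Pi/4$ of it. Hence there are a number $\nu$ and a pair $(s,wt)$ whose paths with values in $[\nu,2\nu)$ have profit $\Omega(\Pi/(\kappa\log 2q))$. Keep only these paths, and let $F_i$ be the flow of commodity $i$ on them.

For $F_i>0$, let $L_i$ be the length of a kept path that is a flow-weighted median, and let $\eta_i$ be its consumption. Then $\eta_i\le d_i$ and $\eta_iF_i/2\le d_i$, so

$$N_i:=\lfloor d_i/\eta_i\rfloor\ge\max\{1,F_i/4\}.$$

Any $N_i$ paths of length at most $L_i$ respect the demand of commodity $i$, and each earns at least $\nu$.

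Let $L=2+\max_iL_i$. Add a sink $t$, with an edge from each such $t_i$ of length $L-L_i$ and capacity $cN_i\ge F_i/2$. The resulting QoS max-flow instance has fractional value at least $\sum_iF_i/2$. Apply Theorem 1 and keep at most $N_i$ paths of commodity $i$, which loses a factor of at most $c$. □

The linear dependence on $\kappa$ is necessary. Take $\kappa$ commodities of unit demand and unit consumption, with one designated path each, such that every $c+1$ of these paths share an edge of their own, of capacity $c$. Let $wt_i$ make the designated path of commodity $i$ its only shortest path. Give value one to shortest paths and zero to all others. The fractional profit is at least $\kappa c/(c+1)$, while the integral profit is at most $c$.

## 7 Conclusions

For directed QoS max-flow with integer lengths and capacities at least a fixed $c\ge2$, the worst-case cost of integrality is $(\log mL)^{\Theta(1/c)}$. For $c=2$, our algorithm matches the integrality gap, and the hardness for binary lengths, up to a factor $O(\log\log mL)$. For $c\ge3$, the exact exponent lies between $1/(c-1)$ and $1/\lfloor c/2\rfloor$ and remains open. We also leave open whether the extra logarithm in Theorem 3 is needed.

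## References

1. R. Ahuja, T. Magnanti, and J. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice-Hall, 1993.
2. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, "Length-bounded cuts and flows", *ACM Transactions on Algorithms*, 7:1 (2010).
3. N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations", *Theory of Computing*, 8 (2012).
4. J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, "Hardness of routing with congestion in directed graphs", in *Proc. STOC 2007*.
5. J. Chuzhoy and S. Li, "A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2", *Journal of the ACM*, 63:5 (2016).
6. M. Conforti, R. Hassin, and R. Ravi, "Reconstructing edge-disjoint flow paths", *Operations Research Letters*, 31 (2003).
7. R. Diestel and C. Thomassen, "A Cantor-Bernstein theorem for paths in graphs", *American Mathematical Monthly*, 113 (2006).
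8. S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem", *Theoretical Computer Science*, 10 (1980).
9. V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis, "Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems", *Journal of Computer and System Sciences*, 67 (2003).
10. B. Haeupler, D. E. Hershkowitz, and T. Saranurak, "Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast", in *Proc. STOC 2023*; arXiv:2111.01422.
11. A. Itai, Y. Perl, and Y. Shiloach, "The complexity of finding maximum disjoint paths with length constraints", *Networks*, 12 (1982).
12. L. Lovász, V. Neumann-Lara, and M. Plummer, "Mengerian theorems for paths of bounded length", *Periodica Mathematica Hungarica*, 9 (1978).
13. A. R. Mahjoub and S. T. McCormick, "Max flow and min cut with bounded-length paths: complexity, algorithms, and approximation", *Mathematical Programming*, 124 (2010).
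14. J. S. Pym, "The linking of sets in graphs", *Journal of the London Mathematical Society*, 44 (1969).
15. P. Raghavan and C. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs", *Combinatorica*, 7 (1987).
16. F. B. Shepherd and A. Vetta, "The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems", arXiv:1504.00627, 2015.
17. G. Tsaggouris and C. Zaroliagis, "QoS-aware multicommodity flows and transportation planning", in *Proc. ATMOS 2006*.
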